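\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}

\title{Nearly Instance-Optimal Utilitarian Algorithm Configuration\\ at Finite Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an anytime procedure for utilitarian algorithm configuration whose total time is close to the best possible on each individual input, with no asymptotics in the confidence level and no loss of accuracy. Earlier procedures control the number of runs and the captime separately, and can be polynomially slower than necessary. Suppose that a procedure which knows the runtime distributions in advance can certify the best of $n$ configurations with error probability $\delta$ in expected time $B\ge n$. Ours knows nothing about the distributions and has the same error probability. With probability $1-\delta-\eta$ it finishes in time $O(B\Lambda\log(B\Lambda))$, where $\Lambda=\log(n\log(B)/\eta)$. The same holds for $\epsilon$-optimal configurations when utility decays at least polynomially and the best expected utility plus $\epsilon$ is bounded away from $1$. We prove a matching lower bound with two configurations. For $\epsilon>0$ without these conditions the bound grows by a factor of $n$, and we show that this is also unavoidable.
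\end{abstract}

\section{Introduction}

An algorithm configuration procedure runs candidate algorithms on sample instances in order to choose a good one. It pays for a run by waiting for it, and it may cut the run short at a \emph{captime}. Early procedures with guarantees sought a small capped mean runtime \citep{klp17,wgs18,klp19}. \citet{glr23a} argued for maximizing the expectation of a bounded, decreasing utility of runtime, and \citet{glr23b} introduced Utilitarian Procrastination (UP) for this objective. Their main result, Theorem~5 with its corollary, says that UP finds an $\epsilon$-optimal algorithm with $\widetilde O(\epsilon^{-2})$ runs per candidate. Its captime is at most twice one that reduces the capping error to $\epsilon/(3\sqrt2)$.

Later work has refined this result. The procedure OUP of \citet{gl25} stops running a candidate once its sampling and capping errors together fall below its suboptimality gap. \citet{grl25} add Kullback--Leibler confidence bounds and a better selection rule. All of these procedures keep a single current captime for each candidate. To our knowledge, none has been shown to come near the least total time that the given input requires. We will see that UP and OUP can miss it by a polynomial factor.

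More is known when every sample has unit cost. With two arms, ignorance of the gap costs an iterated logarithm \citep{f64,cl15}, and the instance-wise complexity for many Gaussian arms has recently been determined \citep{akl26,yzz26}. When samples have unequal costs or fidelities, \citet{kzy24} and \citet{p24} obtain optimal total cost for parametric rewards as $\delta\to0$. These results do not cover arbitrary runtime distributions observed through captimes. A limit in $\delta$ also leaves out the cost of discovering which experiment to perform, and that cost can dominate in our setting.

This paper introduces Utilitarian Hedging (UH), which divides its time evenly among captimes. On every input and at finite $\delta$, we compare UH with the fastest sound procedure tailored to that input, and we show that the overhead we prove is necessary. Several ingredients are borrowed. Equal time for each power-of-two captime comes from the restart strategy of \citet{lsz93}, and a similar device drives Hyperband \citep{li18}. Our logarithmic lower bound adapts the idea of the one by Luby et al. Our confidence bounds condition on survival as \citet{km58} do. They chain the empirical likelihood bounds of \citet{ht10} and \citet{c13} in the manner of optimistic value iteration \citep{fcg10}, and we analyze them as bets \citep{wr24}. For uncensored data, \citet{sr23} show that betting intervals are nearly optimal. Running two leading candidates follows LUCB \citep{k12} and the witness-set method \citep{e08,gss11}. The main new step is to show that one fixed schedule of capped runs learns as much about expected utility as any adaptive schedule with a logarithmically smaller budget.

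\section{Setup}\label{sec:setup}

The utility $u:[0,\infty]\to[0,1]$ is non-increasing, with $u(0)=1$ and $u(\infty)=\lim_{t\to\infty}u(t)=0$. An \emph{input} $F=(F_1,\dots,F_n)$ consists of $n\ge2$ runtime distributions on $[0,\infty]$. A run of algorithm $i$ uses a fresh instance, and so has an independent runtime $t\sim F_i$. With captime $\kappa\ge1$ it reveals $t$ if $t\le\kappa$, and otherwise reveals only that $t>\kappa$. It costs $\max(1,\min(t,\kappa))$, so our unit of time is the minimum charge for a run. \emph{Total time} is the sum of these costs. Write
\[
U_i=\E_{F_i}[u(t)],\qquad S_i(\kappa)=\Pr\nolimits_{F_i}(t>\kappa),\qquad c_i(\kappa)=\E_{F_i}[\max(1,\min(t,\kappa))].
\]
Let $U^*=\max_iU_i$ and $\Delta_i=U^*-U_i$. For any runtime distribution $G$, let $U(G)$ be its expected utility and $G^\kappa$ the law of the observation at captime $\kappa$. We drop the index $i$ when only one algorithm is involved. Note that $\kappa S(\kappa)\le c(\kappa)\le\kappa$, and that $c(R\kappa)\le Rc(\kappa)$ for $R\ge1$.

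\begin{definition}[Sound]
Algorithm $i$ is $\epsilon$-optimal if $\Delta_i\le\epsilon$. A procedure is $(\epsilon,\delta)$-sound if, on every input, the probability that it returns an algorithm that is not $\epsilon$-optimal is at most $\delta$.
\end{definition}

We collect data about an algorithm in \emph{stages} $z=1,2,4,\dots$. Stage $z$ uses the $J=1+\log_2z$ captimes $1,2,4,\dots,z$. For each of them it does new runs until their combined cost reaches $z$. It therefore does at most $z$ runs per captime and takes time at most $2zJ$. Put $\ell=2\ln(4nJ^5/\delta)$.

A stage yields an upper bound on $\E[f(t)]$ for both $f=u$ and $f=1-u$. Take $a<\kappa$ in $\{-1,1,2,4,\dots,z\}$, where $-1$ is a time that every run outlasts. For $v\in[0,1]$ and a runtime $t>a$, define
\[
Y(v)=\begin{cases}f(t)&\text{if }t\le\kappa,\\ v&\text{if }t>\kappa.\end{cases}
\]
Let $y$ be the supremum of $Y(v)$ over all runtimes $t>a$. Let $Y_1,\dots,Y_N$ be its values on those runs of the stage that had captime $\kappa$ and outlasted $a$. Define
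\[
\Phi_{a,\kappa}(v)=\inf_{\lambda>y}\Big\{\lambda-e^{-\ell/N}\prod_{j=1}^N(\lambda-Y_j)^{1/N}\Big\},
\]
with $\Phi_{a,\kappa}(v)=y$ if $N=0$. This is a convex minimization in one variable. Our first lemma interprets it as a bet.

\begin{lemma}\label{lem:bet}
$\Phi_{a,\kappa}(v)$ lies in $[0,y]$ and is non-decreasing in $v$. For $w<y$, put $Z_j=(y-Y_j)/(y-w)$ and $W(\beta)=\prod_j(1-\beta+\beta Z_j)$. Then $\Phi_{a,\kappa}(v)<w$ if and only if $W(\beta)>e^\ell$ for some $\beta\in(0,1)$.
\end{lemma}
\begin{proof}
Nonnegativity follows from the AM--GM inequality, and the upper bound from letting $\lambda\downarrow y$. Lowering $v$ can only enlarge the range of $\lambda$ and lower the objective. For the last claim, substitute $\beta=(y-w)/(\lambda-w)$.
\end{proof}

If $v$ bounds the mean of $f$ over runs that outlast $\kappa$, then $\Phi_{a,\kappa}(v)$ should bound its mean over runs that outlast $a$. So we work backward from $a=z$ to $a=-1$, setting
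\[
\widehat V_f(a)=\min\Big\{\sup_{t>a}f(t),\ \min_{\kappa>a}\Phi_{a,\kappa}\big(\widehat V_f(\kappa)\big)\Big\}.
\]
Stage $z$ of algorithm $i$ reports $l_i(z)=1-\widehat V_{1-u}(-1)$ and $h_i(z)=\widehat V_u(-1)$.

\begin{lemma}\label{lem:valid}
With probability at least $1-\delta$, we have $l_i(z)\le U_i\le h_i(z)$ for all $i$ and $z$.
\end{lemma}

Appendix~\ref{sec:proofs} contains this proof and all others omitted from the text. The recursion takes the best bound over all chains of captimes, but the union bound pays only for pairs of captimes. We are therefore free to analyze a chain that depends on the unknown distribution.

\section{Configuration Procedures}

Section~\ref{ss:informed} describes a hypothetical procedure that is told the input, and shows what it must establish before it can stop. Section~\ref{ss:uninformed} gives two lower bounds for procedures that are not told the input. Section~\ref{ss:uh} presents UH and the main theorem.

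\subsection{Hypothetical Informed Procedure}\label{ss:informed}

\citet{glr23b} consider a prover who shows truncated runtime CDFs to a skeptic. We ask the prover to convince the skeptic with actual runs.

\begin{definition}[Informed time]
$\OPT(F,\epsilon,\delta)$ is the infimum of the expected total time on $F$, taken over all $(\epsilon,\delta)$-sound procedures that return an answer on $F$ with probability at least $1/2$.
\end{definition}

The competing procedure may be designed for this particular $F$, $\epsilon$ and $\delta$. It may randomize, choose captimes adaptively, and resume a capped run while paying only for the additional time. In particular, $\OPT$ is a lower bound for every procedure in our model that finds an $\epsilon$-optimal algorithm with probability $1-\delta\ge1/2$ on all inputs.

We next describe the distributions that cannot be told apart from $F_i$ in time about $b$, where $b\in\{1,2,4,\dots\}$. Fix the competitor's error probability $\delta_0\le1/10$, and put $\alpha=1/\ln(1/\delta_0)<1/2$. Let
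\[
\rho(P,Q)=\E_P\big[(dQ/dP)^\alpha\big],
\]
where $dQ/dP$ is the density of the absolutely continuous part of $Q$.

Define \emph{landmarks} $a_0=-1$ and $a_s=\max\{\kappa\in\{1,2,4,\dots,b\}:c(\kappa)\le2^s\}$ for $s\ge1$, stopping at the first $m$ with $a_m=b$. Write $S_s=S(a_s)$. A run that outlasts $a_{s-1}$ either finishes at some time in the \emph{block} $(a_{s-1},a_s]$ or survives the block. Let $P_s$ be the conditional law of this outcome, and let $P_{m+1}$ be the law of $t$ given $t>b$. Laws conditioned on null events are chosen arbitrarily. Any other block laws $Q_1,\dots,Q_{m+1}$ generate a runtime distribution in the same way.

\begin{definition}[$b$-close]
$G$ is $b$-close to $F_i$ if it is generated by block laws with
\begin{equation}\label{eq:close}
S_{s-1}\big(1-\rho(P_s,Q_s)\big)\le2^s/b\qquad\text{for }s=1,\dots,m.
\end{equation}
$L_i(b)$ and $H_i(b)$ are the infimum and supremum of $U(G)$ over all such $G$.
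\end{definition}

Since $F_i$ is close to itself, $L_i(b)\le U_i\le H_i(b)$. The next lemma says that every sound procedure must pay enough to separate these intervals.

\begin{lemma}\label{lem:cert}
Suppose that an $(\epsilon,\delta_0)$-sound procedure answers on $F$ with probability at least $1/2$ and has expected total time $T<\infty$. Then there are an algorithm $i$ and powers of two $b_1,\dots,b_n\le1+2^{16}T$, with $\sum_jb_j\le n+2^{17}T$, such that $H_j(b_j)\le L_i(b_i)+\epsilon$ for all $j\ne i$.
\end{lemma}

This certificate bounds the losing algorithms only from above. For many utility functions, an upper bound is no cheaper than a two-sided estimate. Say that $u$ has a \emph{decaying tail} if there are $\nu>0$ and $t_0\ge1$ with $u(t)\ge(1+\nu)u(2t)$ for all $t\ge t_0$. This includes the log-Laplace and uniform utilities used by \citet{glr23b}, exponential utilities, and every utility that vanishes after a deadline.

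\begin{lemma}\label{lem:reg}
Let $u$ have a decaying tail and let $\omega>0$. There is a power of two $M=M(\nu,t_0,\omega)$ such that, for every runtime distribution, every $b$ and every $x>0$,
\[
H(b)\le U+x\le1-\omega\quad\Longrightarrow\quad H(Mb)-L(Mb)<x/2.
\]
\end{lemma}

\subsection{Uninformed Procedures}\label{ss:uninformed}

An informed procedure knows which captime will produce useful evidence. Any other procedure has to look for it.

\begin{theorem}\label{thm:log}
Let $u(t)=\min(1,t^{-1/4})$, $n=2$ and $\delta\le1/10$. Let $B\ge(16/\delta)^{32}$ be a power of two, and let $0\le\epsilon<B^{-3/8}$ and $0<\eta<1/2$. For every $(\epsilon,\delta)$-sound procedure there is an input $F$ with $\OPT(F,0,\delta)\le5B$ on which, with probability at least $\eta$, the procedure has not returned an $\epsilon$-optimal algorithm by time
\[
\tfrac1{16}\,B\log_2B\,\ln\tfrac1{2\eta}.
\]
\end{theorem}

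The proof hides a few completed runs at one of $\Theta(\log B)$ captimes, each of which costs $\Theta(B)$ to inspect. Thus ignorance of the input costs a full logarithm here, whereas for two Gaussian arms with unit costs it costs an iterated logarithm.

When $\epsilon>0$ an informed procedure has a second advantage. It can verify one good algorithm while ignoring the rest.

\begin{theorem}\label{thm:n}
Let $u(t)=\ind\{t\le1\}$, $n\ge8$ and $0<\epsilon\le1/n$. For every procedure there is an input $F$ with $\OPT(F,\epsilon,\delta)\le\lceil\ln(1/\delta)/\epsilon\rceil$ on which, with probability at least $1/2$, the procedure has not returned an $\epsilon$-optimal algorithm by time $n/(64\epsilon)$.
\end{theorem}

\subsection{Utilitarian Hedging}\label{ss:uh}

In each round, UH (Algorithm~\ref{alg:uh}) gives a credit to each of the two algorithms with the highest upper bounds. It gives a third credit in round-robin order. An algorithm performs stage $z$ when it has collected $z$ credits. UH never pauses or resumes a run, and it takes neither $\epsilon$ nor a captime as input.

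\begin{algorithm}[t]
\caption{Utilitarian Hedging}\label{alg:uh}
\begin{algorithmic}
\State \textbf{Inputs:} $n$ algorithms, a source of instances, $u$ and $\delta$.
\State $x_i\gets0$, $LCB_i\gets0$, $UCB_i\gets1$ for all $i$
\For{$r=1,2,3,\dots$}
  \State $i_1,i_2\gets$ the algorithms with the largest and second largest $UCB$
  \State $i_3\gets1+(r\bmod n)$
  \For{$i=i_1,i_2,i_3$}
    \State $x_i\gets x_i+1$
    \If{$x_i\in\{1,2,4,\dots\}$}
      \State perform stage $x_i$ of algorithm $i$ \Comment{Section~\ref{sec:setup}}
      \State $LCB_i\gets\max(LCB_i,l_i(x_i))$;\quad $UCB_i\gets\min(UCB_i,h_i(x_i))$
    \EndIf
  \EndFor
  \State $i^*\gets\arg\min_i\,(\max_{j\ne i}UCB_j-LCB_i)$
  \State $\epsilon^*\gets\max(0,\ \max_{j\ne i^*}UCB_j-LCB_{i^*})$ \Comment{certified accuracy}
  \If{$\epsilon^*=0$ or the user asks for an answer}
    \State \textbf{return} $i^*,\epsilon^*$
  \EndIf
\EndFor
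\end{algorithmic}
\end{algorithm}

The key lemma says that a stage slightly larger than $b$ excludes every utility value that a competitor with budget $b$ could exclude.

\begin{lemma}\label{lem:power}
Let $\eta\in(0,1)$. If $z\ge8b\big(2\alpha\ell+\ln(2J/\eta)\big)$, then with probability at least $1-\eta$ we have $l_i(z)\ge L_i(b)$ and $h_i(z)\le H_i(b)$.
\end{lemma}

The endpoints are exactly those of Lemma~\ref{lem:cert}, so the comparison loses nothing in $\epsilon$ or in the gaps. We can now state our main result.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the algorithm $i^*$ is $\epsilon^*$-optimal in every round of UH. Moreover, fix any input $F$ and any $\epsilon\ge0$, $\delta_0\in(0,1/10]$ and $\eta\in(0,1/2]$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $B\ge n+\OPT(F,0,\delta_0)$.
\item[(b)] $B\ge n+M\cdot\OPT(F,\epsilon,\delta_0)$, where $u$ has a decaying tail, $U^*+\epsilon\le1-\omega$, and $M$ is the constant of Lemma~\ref{lem:reg}.
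\item[(c)] $B\ge n+n\cdot\OPT(F,\epsilon,\delta_0)$.
\item[(d)] $\epsilon>0$, $\delta_0=1/10$ and $B\ge\sum_ic_i(\kappa_i)/\max(\Delta_i,\epsilon)^2$, for some captimes $\kappa_i$ with $u(\kappa_i)S_i(\kappa_i)\le\max(\Delta_i,\epsilon)/2$.
\end{enumerate}
Then with probability at least $1-\delta-\eta$, UH correctly certifies $\epsilon^*\le\epsilon$ within total time
\[
O\big(B\Lambda\log(B\Lambda)\big),\qquad\text{where}\quad\Lambda=\frac{\ln(1/\delta)}{\ln(1/\delta_0)}+\ln\frac{n\log_2B}{\eta}.
\]
The implied constant is absolute.
\end{theorem}

The parameters $\epsilon$, $\delta_0$ and $\eta$ appear only in the analysis. Taking $\delta_0=\delta$ compares UH with procedures of the same reliability, and the first term of $\Lambda$ is then $1$. Part (d) recovers, up to logarithmic factors, the time bound implied by Theorem~5 of \citet{glr23b}, with a dependence on the gaps like that of OUP. Parts (a)--(c) compare UH with all sound procedures. Theorem~\ref{thm:n} shows that the factor $n$ in (c) is needed, and that the condition on $U^*$ in (b) cannot be dropped. The logarithms in (a) and (b) are also needed.

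\begin{corollary}\label{cor}
Suppose that (a) or (b) holds with $\delta_0=\delta$, and that $1/B\le\delta\le1/\log_2B$. Then with probability at least $1-2\delta$, UH certifies an $\epsilon$-optimal algorithm in time $O(B\log B\log(n/\delta))$. For $n=2$, large $B$ and $\delta\ge B^{-1/33}$, no sound procedure improves this guarantee by more than a constant factor.
\end{corollary}
\begin{proof}
With $\eta=\delta$ we have $\Lambda=O(\log(n/\delta))$ and $\log(B\Lambda)=O(\log B)$. For the lower bound, apply Theorem~\ref{thm:log} with $\eta=3\delta$ and a power of two that is a small constant fraction of $B$. Its utility has a decaying tail, and the inputs in its proof have $U^*+\epsilon\le3/4$, so it applies to both (a) and (b).
\end{proof}

\section{Examples}

\paragraph{A single captime can be polynomially slower.}
Take $u$, $B$ and $\epsilon$ as in Theorem~\ref{thm:log}. Let algorithm 1 have runtime $1$, $B$ or $\infty$ with probabilities $\frac12,\frac14,\frac14$. Let algorithm 2 have a fixed runtime of utility $\frac12+B^{-3/8}$. The proof of that theorem gives $\OPT(F,0,\delta)\le5B$. So for fixed $\delta$ and $\eta$, UH needs time $O(B\log B\log\log B)$.

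Until algorithm 1 is given captime $B$, this input cannot be distinguished from one on which only algorithm 2 is $\epsilon$-optimal. A sound procedure therefore answers earlier with probability at most $2\delta$. UP and OUP double a captime of $B/2$ only when their sampling radius is at most $u(B/2)$, and this holds for both of OUP's doubling rules. The radius is at least $(2N)^{-1/2}$ after $N$ instances. So they first run $\Omega(\sqrt B)$ instances at captime $B/2$, and about half of these time out. With probability at least $1-2\delta-o(1)$, both need time $\Omega(B^{3/2})$ to certify accuracy $\epsilon$.

\paragraph{The prover's captimes cannot be matched.}
\citet{glr23b} close by expressing the hope of keeping the captime of algorithm $i$ below $2\inf\{\kappa:u(\kappa)S_i(\kappa)<\Delta_i+\epsilon/2\}$. No procedure can do this in general, which is one reason to compare total times. Let $u(t)=\ind\{t\le K\}$ and $0<\epsilon<1$, and let the runtimes be $(K,\infty)$ or $(\infty,K)$. The bad algorithm has $\Delta_i=1$, so every $\kappa$ satisfies its inequality, however large $K$ is. The two inputs look alike until some run reaches $K$. A procedure that succeeds on both with probability $1-\delta$ must do such a run with probability at least $1-2\delta$. On one of the inputs, its first such run goes to the bad algorithm with probability at least $1/2-\delta$.

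\section{Conclusion}

Utilitarian Hedging competes on each input with procedures that know the input, and we have shown where such knowledge gives an unavoidable advantage. Our upper and lower bounds agree up to a constant in the range of Corollary~\ref{cor}. For fixed $n$, $\delta$ and $\eta$ they differ by a factor of $\log\log B$, which we leave open. We have not optimized the constants or tested UH experimentally. UH also has no captime guarantee beyond the one implied by its total time. Finally, our model gives every run a fresh instance, so the benchmark excludes procedures that exploit correlations between algorithms on shared instances.

\appendix
\section{Deferred Proofs}\label{sec:proofs}

We regard the data of all stages as drawn in advance, whether or not UH performs them. Three facts about closeness will be used repeatedly.

\medskip\noindent
(F1) \emph{We have $m\le1+\log_2b$, and $\sum_{s\le m:\,a_{s-1}\le\kappa}2^s\le8c(\kappa)$ for all $\kappa\ge1$.}
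For $1\le s<m$, maximality of $a_s$ gives $2^s<c(2a_s)\le2c(a_s)\le2^{s+1}$. Hence $a_{s+1}\ge2a_s$ and $c(a_s)>2^{s-1}$. The largest index $s$ in the sum therefore has $2^s\le4c(\kappa)$.

\medskip\noindent
(F2) \emph{If $\KL(F_i^\kappa\|G^\kappa)\le c(\kappa)/(\alpha b)$ for all $\kappa\ge1$, then $G$ is $b$-close to $F_i$.}
Jensen's inequality gives $1-\rho\le1-e^{-\alpha\KL}\le\alpha\KL$. The chain rule gives $S_{s-1}\KL(P_s\|Q_s)\le\KL(F_i^{a_s}\|G^{a_s})\le2^s/(\alpha b)$.

\medskip\noindent
(F3) \emph{Let $d_s^2=\int(\sqrt{dP_s}-\sqrt{dQ_s})^2$. Then \eqref{eq:close} implies $S_{s-1}d_s^2\le2^s/(\alpha b)$.}
Integrating the weighted AM--GM inequality $p^{1-\alpha}q^\alpha\le(1-2\alpha)p+2\alpha\sqrt{pq}$ gives $\rho(P_s,Q_s)\le1-\alpha d_s^2$.

\paragraph{Lemma~\ref{lem:valid}:} All stage intervals are valid with probability at least $1-\delta$.
\begin{proof}
Fix $i$, $z$ and $f$. Let $V(a)=\E[f(t)\mid t>a]$, with $V(a)=0$ if $S(a)=0$. We claim that for each pair $a<\kappa$,
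\[
\Pr\big(\Phi_{a,\kappa}(V(\kappa))<V(a)\big)\le Je^{-\ell/2}.
\]
This is trivial if $S(a)=0$. Otherwise $Y(V(\kappa))$ has conditional mean $w=V(a)$. If $w=y$, then almost surely every $Y_j$ equals $y$, and $\Phi_{a,\kappa}(V(\kappa))=y$. If $w<y$, the $Z_j$ have mean $1$. The number of runs is a bounded stopping time, so $\E W(\beta)=1$ for each fixed $\beta$.

Suppose that $W(\beta)>e^\ell$ for some $\beta\in(0,1)$. If $\beta\ge2^{-J}$, choose $\beta'\in\{2^{-1},\dots,2^{-J}\}$ with $\beta/2<\beta'\le\beta$. Since $\ln W$ is concave and $W(0)=1$, we get $W(\beta')\ge e^{\ell/2}$. If $\beta<2^{-J}$, take $\beta'=2^{-J}=1/(2z)$. Then $1-\beta'+\beta'Z\ge(1-\beta')(1-\beta+\beta Z)$ and $N\le z$, so $W(\beta')\ge W(\beta)/2\ge e^{\ell/2}$. Lemma~\ref{lem:bet} and Markov's inequality at these $J$ points prove the claim.

A stage has at most $J^2$ pairs. The probability of any failure is thus at most $\sum_{J\ge1}2nJ^3e^{-\ell/2}=\sum_J\delta/(2J^2)<\delta$. If there is no failure, monotonicity and backward induction give $\widehat V_f(a)\ge V(a)$ for all $a$.
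\end{proof}

\paragraph{Lemma~\ref{lem:cert}:} A sound procedure with expected time $T$ yields a certificate with total budget $O(n+T)$.
\begin{proof}
Let $T_j$ be the expected time spent on algorithm $j$. Let $b_j$ and $\bar b$ be the least elements of $\{1,2,4,\dots\}$ that are at least $2^{15}T_j$ and $2^{15}T$, respectively. It suffices to find $i$ with $\max_{j\ne i}H_j(b_j)\le L_i(\bar b)+\epsilon$, and then to replace $b_i$ by $\bar b$. Suppose that there is no such $i$.

\emph{A bad input.} Let $j_1$ and $j_2$ have the largest and second largest $H_j(b_j)$. One of the events ``return an algorithm other than $j_1$'' and ``return $j_1$'' has probability at least $1/4$ on $F$. Call it $\mathcal E$. Put $j=j_1$ in the first case and $j=j_2$ in the second. Choose a $b_j$-close $G_j$ with utility near $H_j(b_j)$. For each $i\ne j$, choose a $\bar b$-close $G_i$ with utility near $L_i(\bar b)$. By our supposition, these can be chosen so that every answer in $\mathcal E$ fails to be $\epsilon$-optimal on $G$. Thus $\Pr_G(\mathcal E)\le\delta_0$.

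\emph{The information collected.} Generate each run one block at a time, using the landmarks of the budget just assigned to its algorithm. The outcome of block $s$ is drawn when the run has outlasted $a_{s-1}$ and is first allowed to go further. Let $D$ be the expectation on $F$ of the sum of $1-\rho(P_s,Q_s)$ over all draws.

Consider the $r$th run of an algorithm with budget $b$, and condition on all other runtimes and on the procedure's coins. These determine whether the run is started. They also determine the total captime $\kappa$ that it would eventually receive if it never finished. The procedure acts in the same way until the run does finish. So a started run has expected cost $c(\kappa)$, and it draws from block $s$ with probability $S_{s-1}\ind\{a_{s-1}<\kappa\}$. By (F1), its expected contribution to $D$ is at most
\[
\sum_{s\le m:\,a_{s-1}<\kappa}\frac{2^s}b+S(b)\ind\{b<\kappa\}\le\frac{9c(\kappa)}b.
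\]
Summing over runs gives $D\le9(T_j/b_j+T/\bar b)\le18\cdot2^{-15}$.

\emph{Change of measure.} We use a stopping argument familiar from the theory of Hellinger processes \citep{js03}. Let $X_k$ be the product of $(dQ_s/dP_s)^\alpha$ over the first $k$ draws. On $F$, each factor has conditional mean $\rho(P_s,Q_s)$. Its conditional second moment is at most $1$, because $2\alpha\le1$. Let $\tau$ be the first $k$ with $X_k\ge2$, or the number of draws if there is no such $k$. The number of draws is almost surely finite since $T<\infty$. Before $\tau$ we have $X<2$, so $1-\E X_{\tau\wedge k}\le2D$. Also $\E X_{\tau\wedge k}^2\le1$. Fatou's lemma now gives $\E(X_\tau-1)^2\le4D$.

So with probability at least $1-64D\ge19/20$ we have $|X_\tau-1|\le1/4$. In that case $X_\tau^{1/\alpha}$ is the likelihood ratio of the whole execution. Hence
\[
\Pr\nolimits_G(\mathcal E)\ge(3/4)^{1/\alpha}\big(\tfrac14-\tfrac1{20}\big)\ge\delta_0^{0.3}/5>\delta_0,
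\]
where the last step uses $\delta_0\le1/10$. This is a contradiction.
\end{proof}

\paragraph{Lemma~\ref{lem:reg}:} For a decaying tail, $H(b)\le U+x\le1-\omega$ implies $H(Mb)-L(Mb)<x/2$.
\begin{proof}
Write $F$ for the one runtime distribution involved, and put $\gamma=1/(\alpha b)$. Call $G'$ \emph{admissible} if $\KL(F^\kappa\|G'^\kappa)\le\gamma c(\kappa)$ for all $\kappa\ge1$. By (F2), an admissible $G'$ has $U(G')\le U+x$. For example, the mixture $G'$ of $F$ with weight $e^{-\gamma}$ and runtime $0$ with weight $1-e^{-\gamma}$ is admissible. Therefore
\begin{equation}\label{eq:gamma}
x\ge U(G')-U=(e^\gamma-1)(1-U(G'))\ge\gamma\omega.
\end{equation}

From now on use the landmarks for budget $Mb$. Put $\mu_s=\gamma2^s/M$ and $K=2^{18}$. Let $k\ge1$ be the first index with $S_k\le K\mu_k$. It exists because $S_m\le c(Mb)/(Mb)\le\mu_m$. For $1\le s<k$ we have $S_s\ge S_{k-1}>K\mu_{k-1}$, and so
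\begin{equation}\label{eq:geom}
\sum_{1\le s<k}\sqrt{\mu_s/S_s}\le4/\sqrt K=1/128.
\end{equation}
Let $u_0=1$, and let $u_s=u(a_s)$ for $s\ge1$. Let $V_s=\E[u(t)\mid t>a_s]$, taken to be $0$ if $S_s=0$. For $1\le s\le k$, let $Y_s$ equal $u(t)$ if the run finishes in block $s$, and $V_s$ if it survives. Then $Y_s\in[0,u_{s-1}]$, and under $P_s$ it has mean $V_{s-1}$. Call its variance $\sigma_s^2$, and define
\[
\Sigma=\sum_{s=1}^k\sigma_s\sqrt{\mu_sS_{s-1}},\qquad\Pi=\sum_{s=1}^k\mu_su_{s-1}.
\]

\emph{Step 1: every $Mb$-close $G$ has $|U(G)-U|\le4\Sigma+(4K+6)\Pi$.}
By (F3), $S_{s-1}d_s^2\le\mu_s$. Let $p_s=S_s/S_{s-1}$ and $q_s$ be the probabilities of surviving block $s$ under $P_s$ and $Q_s$. Put $S^G_s=q_1\cdots q_s$. We have $\sqrt{q_s}\le\sqrt{p_s}+d_s$, and hence $q_s/p_s\le(1+\sqrt{\mu_s/S_s})^2$ for $s<k$. By \eqref{eq:geom}, $S^G_s\le2S_s$ for $s<k$. It follows that $S^G_k\le4S_{k-1}(p_k+d_k^2)\le4(K+1)\mu_k$. Telescoping gives
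\[
U(G)-U=\sum_{s=1}^kS^G_{s-1}\big(\E_{Q_s}Y_s-\E_{P_s}Y_s\big)+\E_G\big[(u(t)-V_k)\ind\{t>a_k\}\big].
\]
The last term is at most $4(K+1)\mu_ku_{k-1}$ in absolute value. For the others, integrate $Y_s-V_{s-1}$ against the identity for densities $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Cauchy--Schwarz gives $|\E_{Q_s}Y_s-\E_{P_s}Y_s|\le2\sigma_sd_s+u_{s-1}d_s^2$. So the sum is at most $4\Sigma+2\Pi$ in absolute value.

\emph{Step 2: $\Sigma\le x/32+128\Pi$ if $M\ge2^{13}$.}
Let $I$ be the set of $s\le k$ with $\sigma_s>128u_{s-1}\sqrt{\mu_s/S_{s-1}}$. The other indices contribute at most $128\Pi$ to $\Sigma$. Define
\[
D_s=(Y_s-V_{s-1})\ind\{t>a_{s-1}\},\qquad\lambda_s=\frac{32}{\sigma_s}\sqrt{\frac{\mu_s}{S_{s-1}}},\qquad\psi=\sum_{s\in I}\lambda_sD_s.
\]
Each term of $\psi$ is at most $1/4$ in absolute value. If $t>a_s$ and $s<k$, the term is also at most $32\sqrt{\mu_s/S_s}$, because $p_s(V_s-V_{s-1})^2\le\sigma_s^2$. For any $t$, this second bound applies to all nonzero terms except at most one. Thus $|\psi|\le1/2$ by \eqref{eq:geom}.

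The $D_s$ are the martingale differences of $u(t)$ as the blocks are revealed, and $\E D_s^2=S_{s-1}\sigma_s^2$. In particular, $dG'=(1+\psi)\,dF$ defines a distribution. Terms with $a_{s-1}\ge\kappa$ have mean zero given the observation at captime $\kappa$. Using $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, then Jensen's inequality, orthogonality and (F1), we get
\[
\KL(F^\kappa\|G'^\kappa)\le\sum_{s\in I:\,a_{s-1}<\kappa}2^{10}\mu_s\le2^{13}\gamma c(\kappa)/M.
\]
So $G'$ is admissible, and $x\ge\E[\psi u(t)]=32\sum_{s\in I}\sigma_s\sqrt{\mu_sS_{s-1}}$.

\emph{Step 3: $\Pi\le2^{-25}x$ if $M$ is large enough.}
Choose a power of two $R=R(\nu)$ such that $u(t/R)\ge(1+2^{26})u(t)$ for all $t\ge Rt_0$. By (F1) and \eqref{eq:gamma}, the indices with $a_{s-1}<Rt_0$ contribute at most $8\gamma Rt_0/M\le8Rt_0x/(\omega M)$ to $\Pi$. This is at most $2^{-26}x$ once $M\ge2^{29}Rt_0/\omega$.

For each remaining $s\le k$, remove mass $\mu_s$ from $F$ in proportion to its restriction to $(a_{s-1},\infty]$, and place that mass at $a_{s-1}/R$. Call the result $G'$. These indices have $s\ge2$. So the fraction removed at any point is at most $\sum_{s=2}^k2\mu_{s-1}/S_{s-1}\le1/2$, by \eqref{eq:geom}. A move with $a_{s-1}>R\kappa$ does not change the law of the observation at captime $\kappa$. Since $-\ln(1-v)\le2v$ on $[0,1/2]$,
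\[
\KL(F^\kappa\|G'^\kappa)\le2\sum_{s\le k:\,a_{s-1}\le R\kappa}\mu_s\le16R\gamma c(\kappa)/M.
\]
So $G'$ is admissible. Move $s$ gains utility at least $2^{26}\mu_su_{s-1}$, and the total gain is at most $x$. These indices therefore also contribute at most $2^{-26}x$ to $\Pi$.

The three steps give $|U(G)-U|\le x/8+2^{21}\Pi\le3x/16$. Hence $H(Mb)-L(Mb)\le3x/8$.
\end{proof}

\paragraph{Theorem~\ref{thm:log}:} An overhead of order $\log B\,\log(1/\eta)$ is necessary.
\begin{proof}
Put $\zeta=B^{-3/8}$. In all of the inputs we construct, algorithm 2 has the fixed runtime $t_2<16$ with $u(t_2)=\frac12+\zeta$. In $F^{(0)}$, algorithm 1 has runtime $1$ or $\infty$ with equal probability, so it is not $\epsilon$-optimal. Let $\mathcal K$ be the set of powers of two in $[B^{7/8},B]$. Then $|\mathcal K|\ge(\log_2B)/8$. For $\kappa\in\mathcal K$, form $F^{(\kappa)}$ by moving mass $p_\kappa=\kappa/(4B)$ from $\infty$ to $\kappa$. This raises $U_1$ by $p_\kappa u(\kappa)\ge B^{-11/32}/4>2\zeta$. So only algorithm 1 is $\epsilon$-optimal on $F^{(\kappa)}$.

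\emph{An informed procedure.} Let $N=\lceil B^{7/8}\rceil$. Return algorithm 1 if all three of the following checks pass, and otherwise give no answer.
\begin{enumerate}
\item Among $N$ runs of algorithm 1 at captime $1$, a fraction of at least $\frac12-\zeta$ finish.
\item All of $N$ runs of algorithm 2 at captime $16$ finish at time $t_2$.
\item Among $1/p_\kappa$ runs of algorithm 1 at captime $\kappa$, at least one finishes at time $\kappa$.
\end{enumerate}
This takes time at most $17N+4B\le5B$. On $F^{(\kappa)}$ it answers with probability at least $1-1/e-e^{-2N\zeta^2}\ge1/2$.

To see that it is $(0,\delta)$-sound, take any input $G$ and consider the conditions
\[
G_1([0,1])\ge\tfrac12-2\zeta,\qquad G_2(\{t_2\})\ge1-\zeta,\qquad G_1(\{\kappa\})\,u(\kappa)\ge4\zeta.
\]
If all three hold, then $U(G_1)\ge\frac12+2\zeta\ge U(G_2)$ and algorithm 1 is optimal. If one fails, the corresponding check passes with probability at most $e^{-2N\zeta^2}$, $(1-\zeta)^N$ or $4\zeta/(p_\kappa u(\kappa))\le16B^{-1/32}$, respectively. Each of these is at most $\delta$.

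\emph{An arbitrary sound procedure.} Halt it at total time $T$. Let $\mathcal E$ be the event that it has not returned algorithm 1. On $F^{(0)}$ this event has probability at least $1/2$. Let $N_\kappa$ count the runs of algorithm 1 that have been executed for time at least $\kappa$. The powers of two up to any $t$ sum to at most $2t$, so $\sum_{\kappa\in\mathcal K}\kappa N_\kappa\le2T$. Along an execution on $F^{(0)}$, the likelihood ratio of $F^{(\kappa)}$ to $F^{(0)}$ is $(1-2p_\kappa)^{N_\kappa}\ge e^{-\kappa N_\kappa/B}$. By convexity,
\[
\frac1{|\mathcal K|}\sum_{\kappa}\Pr\nolimits_{F^{(\kappa)}}(\mathcal E)\ge\E_{F^{(0)}}\Big[\frac{\ind_{\mathcal E}}{|\mathcal K|}\sum_\kappa e^{-\kappa N_\kappa/B}\Big]\ge\frac12\exp\Big(-\frac{16T}{B\log_2B}\Big).
\]
For the stated time, the right side equals $\eta$.
\end{proof}

\paragraph{Theorem~\ref{thm:n}:} For $\epsilon>0$, an overhead of order $n$ can be necessary.
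\begin{proof}
In $F^{(0)}$, every algorithm has runtime $1$ with probability $1-2\epsilon$ and runtime $\infty$ otherwise. In $F^{(i)}$, algorithm $i$ is changed so that it always has runtime $1$. It is then the only $\epsilon$-optimal algorithm. An informed procedure runs it $\lceil\ln(1/\delta)/\epsilon\rceil$ times at captime $1$, and returns it if all the runs finish. This is sound, since an algorithm that is not $\epsilon$-optimal has utility below $1-\epsilon$.

Now take any procedure, and put $N=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Let $\mathcal E_i$ be the event that, by time $nN/8$, it returns $i$ or starts run number $N+1$ of $i$. At most $1+n/8\le n/4$ of these events occur together. So some $\mathcal E_i$ has probability at most $1/4$ on $F^{(0)}$. This event depends on algorithm $i$ only through its first $N$ runtimes. Its probability on $F^{(i)}$ is therefore at most $\frac14(1-2\epsilon)^{-N}\le\frac12$.
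\end{proof}

\paragraph{Lemma~\ref{lem:power}:} A large enough stage reports an interval inside $[L_i(b),H_i(b)]$.
\begin{proof}
Since $z\ge b$, the landmarks $a_1,\dots,a_m$ are captimes of the stage, and $m\le J$. Fix $f\in\{u,1-u\}$. Define deterministic numbers by $w_m=\sup_{t>b}f(t)$ and
\[
w_{s-1}=\sup\big\{\E_{Q_s}Y(w_s):Q_s\text{ satisfies \eqref{eq:close}}\big\},
\]
where $Y$ refers to the pair $(a_{s-1},a_s)$. The constraints on different blocks are separate, and $Y(v)$ is continuous and non-decreasing in $v$. So $w_0$ is the supremum of $\E_Gf$ over all $b$-close $G$. We will show that
\begin{equation}\label{eq:block}
\Pr\big(\Phi_{a_{s-1},a_s}(w_s)>w\big)\le\frac\eta{2J}\qquad\text{for every }w>w_{s-1}.
\end{equation}
Letting $w\downarrow w_{s-1}$ extends this to $w=w_{s-1}$. A union bound and backward induction then give $\widehat V_f(a_s)\le w_s$ for all $s$ and both $f$, with probability at least $1-\eta$. The case $s=0$ is the lemma.

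Inequality \eqref{eq:block} is trivial if $w\ge y$. So assume that $w_{s-1}<w<y$, which forces $S_{s-1}>0$. Put $\theta=\alpha/(1-\alpha)\le\min(1,2\alpha)$, and define
\[
Z=\frac{y-Y(w_s)}{y-w},\qquad\phi_\beta=1-\beta+\beta Z,\qquad g(\beta)=\E_{P_s}\big[\phi_\beta^{-\theta}\big].
\]

\emph{A good bet exists.} The function $g:[0,1]\to(0,\infty]$ is convex and continuous. Let $\beta$ minimize it, with value $g_*\le g(0)=1$. Define a measure $Q'$ by $dQ'=\phi_\beta^{-\theta-1}dP_s/g_*$, and call its total mass $|Q'|$. Then
\[
(1-\beta)|Q'|+\beta\int Z\,dQ'=1,\qquad g'(\beta)=\theta g_*\Big(|Q'|-\int Z\,dQ'\Big).
\]
At the endpoints the derivative is one-sided, and at $\beta=1$ the formula follows by monotone convergence. The derivative is zero at an interior minimum, nonnegative if $\beta=0$, and nonpositive if $\beta=1$. In each case $|Q'|\le1$ and $\int Z\,dQ'\le1$.

Complete $Q'$ to a probability law $Q$ by putting the missing mass on an outcome with $Y(w_s)>y-(w-w_{s-1})$. Then $\E_QY(w_s)>w_{s-1}$, so $Q$ violates \eqref{eq:close}. Since $\alpha(\theta+1)=\theta$, we also have $\rho(P_s,Q)\ge g_*^{1-\alpha}\ge g_*$. Therefore
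\[
S_{s-1}(1-g_*)>2^s/b\ge c(a_s)/b.
\]
In particular $\beta>0$.

\emph{The bet grows in proportion to the time spent.} For a run with captime $a_s$, let $\phi=\phi_{\beta/2}$ if the run outlasts $a_{s-1}$, and let $\phi=1$ otherwise. Then $\phi^{-\theta}\le2$, and convexity of $g$ gives $\E\phi^{-\theta}\le1-c(a_s)/(2b)$. The cost $\xi$ of the run is at most $b$, so $e^{\xi/(8b)}\le1+\xi/(4b)$. Hence
\[
\E\big[e^{\xi/(8b)}\phi^{-\theta}\big]\le1-\frac{c(a_s)}{2b}+\frac{2c(a_s)}{4b}=1.
\]
The product of these factors over successive runs is a nonnegative supermartingale. When the runs at this captime stop, their total cost is at least $z$, so the product is at least $e^{z/(8b)}W(\beta/2)^{-\theta}$. By optional stopping and Markov's inequality, with probability at least $1-\eta/(2J)$,
\[
\theta\ln W(\beta/2)>\frac z{8b}-\ln\frac{2J}\eta\ge2\alpha\ell\ge\theta\ell.
\]
Lemma~\ref{lem:bet} now gives \eqref{eq:block}.
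\end{proof}

\paragraph{Theorem~\ref{thm:main}:} UH is correct and takes total time $O(B\Lambda\log(B\Lambda))$.
\begin{proof}
Work on the event of Lemma~\ref{lem:valid}. There $LCB_j\le U_j\le UCB_j$ at all times, which proves the first claim. For the time bound, it suffices in case (a) to treat $\epsilon=0$. In case (b) we may then assume $\epsilon>0$.

\emph{Budgets.} In cases (a)--(c), apply Lemma~\ref{lem:cert} to a procedure with $T\le\OPT+1$. We obtain $i$ and $b_1,\dots,b_n$ with
\begin{equation}\label{eq:cert}
H_j(b_j)\le L_i(b_i)+\epsilon\qquad\text{for all }j\ne i.
\end{equation}
Put $b_j'=Mb_j$ in case (b), and $b_j'=b_j$ in the other cases. Call $j$ \emph{settled} if $H_j(b'_j)<U^*$ or $H_j(b_j')-L_j(b'_j)\le\epsilon$. Since $L_j(b_j')\le U_j$, it is enough that $H_j(b_j')-L_j(b_j')<\max(\Delta_j,\epsilon)$.

In case (a), every $j\ne i$ is settled. If $U_i>0$, mix a little mass at $\infty$ into $F_i$. By (F2) this shows that $L_i(b_i)<U_i\le U^*$, so $H_j(b_j)<U^*$. If $U_i=0$, then $H_j(b_j)=L_j(b_j)=0$.

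In case (b), every $j\ne i$ is again settled. By \eqref{eq:cert}, $H_j(b_j)\le U_j+(\Delta_j+\epsilon)\le1-\omega$. So Lemma~\ref{lem:reg} gives $H_j(b_j')-L_j(b_j')<(\Delta_j+\epsilon)/2\le\max(\Delta_j,\epsilon)$.

In case (d), let $b_j=b_j'$ be the least power of two exceeding $2^{12}c_j(\kappa_j)/\max(\Delta_j,\epsilon)^2$. Couple $F_j$ block by block with any $b_j$-close $G$. The total variation distance between $P_s$ and $Q_s$ is at most $d_s$. By (F1), (F3) and $\alpha=1/\ln10$, the observations at captime $\kappa_j$ differ with probability at most
\[
\sum_{s\le m:\,a_{s-1}<\kappa_j}\sqrt{\frac{2^s}{\alpha b_j}}+S_j(b_j)\ind\{b_j<\kappa_j\}\le16\sqrt{\frac{c_j(\kappa_j)}{b_j}}<\frac{\max(\Delta_j,\epsilon)}4.
\]
Now $u(t)$ lies between $u(t)\ind\{t\le\kappa_j\}$ and $u(\min(t,\kappa_j))$. Both are $[0,1]$-valued functions of that observation, and their means under $F_j$ differ by $u(\kappa_j)S_j(\kappa_j)$. So $H_j(b_j)-L_j(b_j)<\max(\Delta_j,\epsilon)$, and every algorithm is settled.

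We have $\sum_jb_j'=O(B)$ in cases (a), (b) and (d), and $n\max_jb'_j=O(B)$ in case (c).

\emph{Stages.} Let $z_j$ be the least power of two that is at least $C\Lambda b_j'$, for a large absolute constant $C$. For this stage, $\ln J=O(\Lambda+\ln\ln C)$, and so
\[
2\alpha\ell+\ln\frac{4nJ}\eta\le4\,\frac{\ln(1/\delta)}{\ln(1/\delta_0)}+3\ln\frac{4n}\eta+11\ln J\le\frac{C\Lambda}8.
\]
Apply Lemma~\ref{lem:power} to stage $z_j$ with each of the budgets $b_j$ and $b_j'$, each time with failure probability $\eta/(2n)$. With probability at least $1-\eta$, for every $j$ the interval $[l_j(z_j),h_j(z_j)]$ lies in both $[L_j(b_j),H_j(b_j)]$ and $[L_j(b'_j),H_j(b'_j)]$. Assume this from now on, and call $j$ \emph{finished} once $x_j\ge z_j$.

\emph{Rounds.} In case (c), the round-robin credits finish every algorithm within $n\max_jz_j=O(B\Lambda)$ rounds. Then \eqref{eq:cert} gives $\epsilon^*\le\epsilon$.

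In the other cases, suppose that the two leaders $i_1$ and $i_2$ are both finished at the start of a round. We have $UCB_{i_1}\ge U^*$. If $i_1$ is settled, it follows that $UCB_{i_1}-LCB_{i_1}\le\epsilon$, and so $\epsilon^*\le\epsilon$. If it is not settled, then we are in case (a) or (b) and $i_1=i$. Now \eqref{eq:cert} gives $UCB_{i_2}\le LCB_{i_1}+\epsilon$, and again $\epsilon^*\le\epsilon$. Thus until $\epsilon^*\le\epsilon$, every round gives a credit to an unfinished algorithm. This can happen at most $\sum_jz_j=O(B\Lambda)$ times.

\emph{Time.} An algorithm with $x\ge1$ credits has performed the stages $z\le x$, at a total cost of at most $4x(1+\log_2x)$. After $r$ rounds there are $3r$ credits in all, so the total time is at most $12r(1+\log_2(3r))$. Taking $r=O(B\Lambda)$ completes the proof.
\end{proof}

\end{document}
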